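# Stability of the Piecewise Levenberg–Marquardt Method under Perturbations of Complementarity Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when local convergence of the constrained piecewise Levenberg–Marquardt method survives small perturbations of the data. The setting is the "min" reformulation of a complementarity system with Lipschitz-continuous derivatives. Let the regularization parameter be $M$ times the residual to the power $\theta$, where $\theta\in(0,1)$, or $\theta=1$ and $M$ is large enough. We prove that the method solves all nearby systems from a common neighborhood if and only if the system is metrically regular. It then converges with Q-order $1+\theta$ and reduces the residual by a factor $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations. The constant in this bound is independent of the perturbation, though it may be exponential in the number of inequalities. Solutions may be degenerate and nonisolated, and the piecewise error bound may fail. The restrictions on $\theta$ and $M$ cannot be dropped in general, but are not needed for square systems. Without the nonnegativity constraints on the slack variables, stability can be lost.

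**Keywords:** constrained equation, piecewise smooth equation, complementarity system, nonisolated solution, metric regularity, uniform convergence, Levenberg–Marquardt method

## 1. INTRODUCTION

Our subject is the problem

$$\Phi(u)=0,\quad u\in P, \tag{1.1}$$

in which $P\subset\mathbb R^p$ is a nonempty convex polyhedron and $\Phi:\mathbb R^p\to\mathbb R^q$ is a continuous selection of smooth mappings $\Phi^1,\dots,\Phi^s$. Write $U$ for its solution set, and $\mathcal A(u)=\{j\mid\Phi^j(u)=\Phi(u)\}$. At an iterate $u\in P\setminus U$, the piecewise Levenberg–Marquardt (LM) method picks any $j\in\mathcal A(u)$ and moves to $u+v$, where $v$ solves

$$\text{minimize}\quad \tfrac12\|\Phi(u)+(\Phi^j)'(u)v\|^2+\tfrac12\sigma(u)\|v\|^2\quad\text{subject to}\quad u+v\in P. \tag{1.2}$$

We take

$$\sigma(u)=M\|\Phi(u)\|^\theta,\quad M>0,\ \theta>0. \tag{1.3}$$

The principal application is the complementarity system

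$$a(x)=0,\quad b(x)\ge0,\quad c(x)\ge0,\quad d(x)\ge0,\quad\langle c(x),d(x)\rangle=0, \tag{1.4}$$

with data $F=(a,b,c,d):\mathbb R^n\to\mathbb R^l\times\mathbb R^m\times\mathbb R^r\times\mathbb R^r$. It takes the form (1.1) with $u=(x,y,z,\mu)$ and

$$\Phi(u)=\big(\min\{y,z\},\ F(x)-(0,\mu,y,z)\big),\qquad P=\mathbb R^n\times\mathbb R^r_+\times\mathbb R^r_+\times\mathbb R^m_+. \tag{1.5}$$

Izmailov, Uskov and Yan [11], building on [3, 9], proved local convergence of the method with Q-order $\min\{1+\theta,2\}$ for $\theta\in(0,2]$. They assume an error bound for each selection active at the solution, called the piecewise error bound below. They also assume the $P$-property: near the solution, the zeros in $P$ of these selections solve (1.1). The otherwise redundant constraints $y\ge0$, $z\ge0$ in (1.5) serve to secure this property.

That analysis concerns one fixed problem, and a neighborhood in which every active selection is active at the solution. Such neighborhoods collapse under perturbations. For instance, if $c(x)=x+\xi$ and $d(x)=x-\xi$ with $\xi>0$, then a selection without zeros in $P$ is active at distance $O(\xi)$ from the solution. Warm starts for parametric problems can fall into this region. We therefore ask: *when does the method solve all nearby systems from one neighborhood, and how fast?*

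For $\theta<1$, and for $\theta=1$ with $M$ large enough, this happens exactly when (1.4) is metrically regular (Theorem 4.1). The iteration count is then $O(\log\log(1/\varepsilon))$ uniformly, and the Q-order is $1+\theta$. Metric regularity does not imply the piecewise error bound, so this rate goes beyond [11] even for the unperturbed system. For $\theta>1$, or for $\theta=1$ with $M$ small relative to the Lipschitz constant of $F'$, the method can cycle arbitrarily close to a metrically regular solution. For square systems ($n=l+r$), all $\theta$ and $M$ are admissible (Theorem 4.2).

The closest earlier result is due to Dontchev [6]. It characterizes metric regularity of a generalized equation by the existence of Newton sequences that converge uniformly in the right-hand side; see also [7]. For (1.4), each step of that Newton method is itself a nonconvex complementarity system, and a suitable solution of it must be selected. Here each step is one strongly convex quadratic program, and the conclusions hold for every run.

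Projection methods converge linearly under regularity conditions of the same kind [8, 12], and globally for linear complementarity problems with P-matrices [1]. The linear rate in our proof is a result of this type. For the semismooth\* Newton method, the recent semilocal radius in [15, Proposition 4.1] is limited by the residuals at those zeros of branches which are not solutions, so it too can collapse under perturbations.

Norms are Euclidean, $B(u,\delta)$ is a closed ball, and $\Pi_P$ and $N_P$ are the projection onto $P$ and the normal cone to $P$. Convergence of $\{u^k\}$ to $u^*$ has Q-order $\tau$ if $\|u^{k+1}-u^*\|=O(\|u^k-u^*\|^\tau)$.

Section 2 collects estimates for the subproblem. Section 3 proves a convergence theorem for (1.1) with uniform constants, and Section 4 applies it to complementarity systems. The examples in Section 5 show the role of the assumptions.

## 2. ESTIMATES FOR THE SUBPROBLEM

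Fix $u\in P$, $f\in\mathbb R^q$, $G\in\mathbb R^{q\times p}$ and $\sigma>0$, and set $\psi(v)=\|f+Gv\|^2+\sigma\|v\|^2$. As in [3, 11], an approximate minimizer of $\psi$ on $P-u$ is a vector $v$ satisfying

$$G^\top(f+Gv)+\sigma v+N_P(u+v)\ni w \tag{2.6}$$

with a small $w$. Equivalently, $u+v\in P$ and

$$\langle f+Gv,\,G(\tilde v-v)\rangle+\langle\sigma v-w,\,\tilde v-v\rangle\ge0\quad\forall\,\tilde v\in P-u. \tag{2.7}$$

By strong monotonicity, the solution $v$ is unique and is Lipschitz in $w$ with constant $1/\sigma$.

For each face $S$ of $P$ of positive dimension, let the columns of $Z_S$ be an orthonormal basis of the subspace parallel to $S$. Let $\Omega(G)$ consist of $0$ and the singular values of all the matrices $GZ_S$. Its cardinality is bounded in terms of $P$ alone.

**Lemma 2.1:**
*Let $v$ satisfy (2.6). Then:*

*(a) $\psi(v)\le\psi(\tilde v)+\|w\|^2/\sigma$ for all $\tilde v\in P-u$.*

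*(b) If $H\ge\max\{1,\|G\|^2+\sigma\}$, then*
$$\psi(v)\le\|f\|^2-\|u-\Pi_P(u-G^\top f)\|^2/H+\|w\|^2/\sigma.$$

*(c) For every $\bar G\in\mathbb R^{q\times p}$,*
$$\|v\|\le\|f\|\Big(\max_{\omega\in\Omega(\bar G)}\frac{\omega}{\omega^2+\sigma}+\frac{\|G-\bar G\|}{\sigma}\Big)+\frac{\|w\|}{\sigma}.$$

*Proof*
Expanding $\psi$ at $v$ and using (2.7), we get
$$\psi(\tilde v)-\psi(v)\ge2\langle w,\tilde v-v\rangle+\sigma\|\tilde v-v\|^2\ge-\|w\|^2/\sigma.$$
This is (a).

The vector $e=u-\Pi_P(u-G^\top f)$ satisfies $\langle G^\top f,e\rangle\ge\|e\|^2$. Hence $\tilde v=-e/H\in P-u$ has $\psi(\tilde v)\le\|f\|^2-\|e\|^2/H$, and (b) follows from (a).

For (c), let $v(t)$, $t\in[0,1]$, be the exact minimizer when $f$ is replaced by $tf$. It solves (2.6) with right-hand side $(1-t)G^\top f$. Thus $v(\cdot)$ is continuous, $v(0)=0$, and $\|v-v(1)\|\le\|w\|/\sigma$.

If $u+v(t)$ lies in the relative interior of a face $S$, then $v(t)$ equals the minimizer $v_S(t)$ of the same objective on $\operatorname{aff}S-u$. The function $v_S$ is constant if $S$ is a vertex. Otherwise it is affine, with derivative
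$$-Z_S(Z_S^\top G^\top GZ_S+\sigma I)^{-1}Z_S^\top G^\top f.$$
The norm of this vector is at most $\|f\|\max_{\omega\in\Omega(G)}\omega/(\omega^2+\sigma)$. Two distinct affine functions of $t$ agree at no more than one point. So $[0,1]$ splits into finitely many intervals, on each of which $v(\cdot)$ is one of the $v_S$. The same bound therefore holds for $\|v(1)\|$.

Finally, the ordered singular values of $GZ_S$ and $\bar GZ_S$ differ by at most $\|G-\bar G\|$, and $\omega\mapsto\omega/(\omega^2+\sigma)$ is Lipschitz with constant $1/\sigma$. □

## 3. THE PIECEWISE SMOOTH CASE: UNIFORM CONVERGENCE

Let $D\subset\mathbb R^p$ be closed and convex. We impose the following conditions, with $K,L\ge0$ and $\kappa\ge1$.

**(A1)** On $D$, every $(\Phi^j)'$ is bounded in norm by $K$ and is Lipschitz with constant $L$.

**(A2)** $\|\Phi(u)\|\le\|\Phi^j(u)\|$ for all $u\in P\cap D$ and all $j$.

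**(A3)** $\|\Phi(u)\|\le\kappa\,\|u-\Pi_P(u-(\Phi^j)'(u)^\top\Phi(u))\|$ for all $u\in P\cap D$ and all $j\in\mathcal A(u)$.

Condition (A2) is a strong form of the $P$-property. Condition (A3) restricts a selection only where it is active, and does not require it to have any zeros.

Fix $\gamma\ge0$ and write $\varphi_k=\|\Phi(u^k)\|$. While $\varphi_k>0$, iteration $k$ chooses any $j_k\in\mathcal A(u^k)$ and sets $u^{k+1}=u^k+v^k$. Here $v^k$ satisfies (2.6) with

$$u=u^k,\quad f=\Phi(u^k),\quad G=G_k=(\Phi^{j_k})'(u^k),\quad\sigma=\sigma_k=M\varphi_k^\theta,\quad\|w\|\le\gamma\sigma_k\varphi_k. \tag{3.8}$$

This tolerance has the order allowed in [11, Theorem 4.1], and $\gamma=0$ gives the exact method. If $\varphi_k=0$, we put $v^i=0$ for all $i\ge k$ and do not count these as iterations. Any sequence generated in this way from $u^0\in P$ is called a *run*.

Let $\psi_k$ be the function $\psi$ of iteration $k$, and set
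$$\ell^k=\Phi(u^k)+G_kv^k,\qquad E_k=\sum_{i\ge k}\|v^i\|.$$
For a fixed $\bar\sigma\ge1$, define

$$\beta=\frac1{\kappa^2(K^2+\bar\sigma)},\qquad\alpha=\sqrt{1-\beta/2},\qquad\Lambda=\frac1{1-\alpha^{1/8}}. \tag{3.9}$$

Two estimates hold for every $\theta>0$. If $u^k,u^{k+1}\in D$, then (A1) and (A2) give

$$\varphi_{k+1}\le\|\Phi^{j_k}(u^{k+1})\|\le\|\ell^k\|+\tfrac L2\|v^k\|^2. \tag{3.10}$$

If $u^k\in D$, $\sigma_k\le\bar\sigma$ and $2\gamma^2\sigma_k\le\beta$, then Lemma 2.1(b) and (A3) give

$$\psi_k(v^k)=\|\ell^k\|^2+\sigma_k\|v^k\|^2\le\alpha^2\varphi_k^2. \tag{3.11}$$

**Lemma 3.1:**
*Assume (A1) and (A2), and let $\theta>0$. Suppose that a run stays in $D$, converges to $u^*$, and satisfies $E_k\le c_0\varphi_k$ for all $k$. Then at every iteration*

$$\varphi_{k+1}\le3\|\Phi^{j_k}(u^*)\|+\tfrac32Lc_0^2\varphi_k^2+3c_0(c_0+\gamma)\sigma_k\varphi_k. \tag{3.12}$$

*Proof*
Put $X=\|\Phi^{j_k}(u^*)\|+Lc_0^2\varphi_k^2/2$ and $Y=c_0(c_0+\gamma)\sigma_k\varphi_k$. By (A1), $\|\Phi(u^k)+G_k(u^*-u^k)\|\le X$. By (3.10), $\varphi_{k+1}\le\|\ell^k\|+X$.

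Take $\tilde v=u^*-u^k$ in (2.7). Since $\|\tilde v-v^k\|\le E_{k+1}\le c_0\varphi_{k+1}$, we obtain
$$\|\ell^k\|^2\le X\|\ell^k\|+Y\varphi_{k+1}.$$
If $\|\ell^k\|\le2X$, then $\varphi_{k+1}\le3X$. Otherwise $\|\ell^k\|^2/2\le3Y\|\ell^k\|/2$, and so $\varphi_{k+1}\le3Y+X$. □

**Theorem 3.1:**
*Assume (A1)–(A3), and let $\theta\in(0,1]$. Let $u^0\in P\setminus U$ satisfy*

$$\sigma_0\le\bar\sigma,\qquad2\gamma^2\sigma_0\le\beta,\qquad\Lambda L\varphi_0\le\sigma_0,\qquad B\Big(u^0,\frac{\varphi_0}{(1-\sqrt\alpha)\sqrt{\sigma_0}}\Big)\subset D. \tag{3.13}$$

*Then every run from $u^0$ has the following properties.*

*(a) It stays in the ball in (3.13), converges to some $u^*\in U$, and satisfies $\varphi_{k+1}\le\alpha\varphi_k$ for all $k$.*

*(b) For every $\varepsilon\in(0,e^{-e}]$, we have $\varphi_k\le\varepsilon\varphi_0$ whenever $k\ge C\ln\ln(1/\varepsilon)$. The constant $C$ depends only on $P,s,K,\kappa,\bar\sigma,\gamma,\theta$.*

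*(c) The convergence has Q-order $1+\theta$.*

*Proof*
Set $t_k=\sqrt{\sigma_k}$ and $h_k=\varphi_k/t_k=M^{-1/2}\varphi_k^{1-\theta/2}$. If the run terminates, the sums below extend only over its iterations.

*Step 1: linear convergence.* Suppose that the residuals have decreased by the factor $\alpha$ up to iteration $k$, with all iterates so far in $D$ and $\|v^i\|\le h_i$ for $i<k$. Since $\theta\le1$, the three inequalities in (3.13) remain valid with $k$ in place of $0$. Also, $h_{i+1}\le\sqrt\alpha\,h_i$ for $i<k$.

By (3.11), $\|v^k\|\le h_k$, so $u^{k+1}$ lies in the ball in (3.13). Both $\|\ell^k\|$ and $\sqrt{\psi_k(v^k)}$ are at most $\varphi_k$, and therefore
$$\sqrt{\psi_k(v^k)}-\|\ell^k\|\ge\frac{\sigma_k\|v^k\|^2}{2\varphi_k}\ge\frac L2\|v^k\|^2.$$
Together with (3.10) and (3.11), this gives

$$\varphi_{k+1}\le\sqrt{\psi_k(v^k)}\le\alpha\varphi_k. \tag{3.14}$$

By induction, (3.14) holds throughout, and $E_k\le h_k/(1-\sqrt\alpha)$. Hence the run converges to some $u^*\in P\cap D$. Continuity of $\Phi$ gives $u^*\in U$, proving (a).

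*Step 2: a sharper bound on the remaining path.* Define
$$\Omega=\{1\}\cup\bigcup_{j=1}^s\Omega\big((\Phi^j)'(u^*)\big),\qquad\eta_k=\max_{\omega\in\Omega}\frac{\omega t_k}{\omega^2+t_k^2}\le\frac12.$$
As $1\in\Omega$, we have $t_k\le(1+\bar\sigma)\eta_k$. Apply Lemma 2.1(c) with $\bar G=(\Phi^{j_k})'(u^*)$, for which $\|G_k-\bar G\|\le LE_k$. With $c_1=1+\gamma(1+\bar\sigma)$, it yields
$$\|v^k\|\le h_k\eta_k+\frac{L\varphi_k}{\sigma_k}E_k+\gamma t_kh_k\le c_1h_k\eta_k+\frac{E_k}{\Lambda}.$$
Since $E_k=\|v^k\|+E_{k+1}$, it follows that $\alpha^{1/8}E_k\le E_{k+1}+c_1h_k\eta_k$. We iterate this inequality. The remainder vanishes in the limit because $E_i=O(\alpha^{i/2})$, and so

$$E_k\le c_1\sum_{i\ge k}\alpha^{-(i-k+1)/8}h_i\eta_i. \tag{3.15}$$

For $i\ge k$ we have $\eta_i\le\eta_kt_k/t_i$, because $t^2/(\omega^2+t^2)$ is nondecreasing in $t>0$. Since also $\eta_i\le1$,
$$h_i\eta_i\le h_i\sqrt{\eta_kt_k/t_i}=h_k\sqrt{\eta_k}\,(\varphi_i/\varphi_k)^{1-3\theta/4}\le h_k\sqrt{\eta_k}\,\alpha^{(i-k)/4}.$$
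Substitution into (3.15) gives

$$E_k\le c_2h_k\sqrt{\eta_k},\qquad c_2=c_1\Lambda\alpha^{-1/8}. \tag{3.16}$$

*Step 3: selections that are used again.* Call iteration $k$ *recurrent* if $j_{k'}=j_k$ for some iteration $k'\ge k+2$. Only the last two uses of a selection can fail to be recurrent, so there are at most $2s$ nonrecurrent iterations.

Let $k$ be recurrent, and put $\tilde v=u^{k'}-u^k$. Then $\|\tilde v\|\le E_k$. Since $j_k$ is active at both $u^k$ and $u^{k'}$,
$$\|\Phi(u^k)+G_k\tilde v\|\le\varphi_{k'}+\tfrac L2E_k^2\le\alpha\varphi_{k+1}+\tfrac L2E_k^2.$$
Now (3.14) and Lemma 2.1(a) imply
$$\varphi_{k+1}\le\alpha\varphi_{k+1}+\tfrac L2E_k^2+t_kE_k+\gamma t_k\varphi_k.$$
Using (3.16), $L\varphi_k\le\sigma_k$ and $\gamma t_k\le c_1\eta_k$, we arrive at

$$\varphi_{k+1}\le c_3\sqrt{\eta_k}\,\varphi_k,\qquad c_3=\frac{c_2^2+c_2+c_1}{1-\alpha}. \tag{3.17}$$

*Step 4: counting iterations.* Put
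$$\tau_k=\ln(\varphi_0/\varphi_k),\qquad T=\{(2/\theta)\ln(t_0/\omega)\mid\omega\in\Omega,\ \omega>0\},\qquad\Delta_k=\operatorname{dist}(\tau_k,T).$$
The cardinality $|T|$ is bounded in terms of $P$ and $s$. We have $t_k=t_0e^{-\theta\tau_k/2}$, and $\omega t/(\omega^2+t^2)\le\min\{\omega/t,t/\omega\}$ for $\omega,t>0$. Hence $\eta_k\le e^{-\theta\Delta_k/2}$.

By (3.14) and (3.17), every recurrent iteration satisfies

$$\tau_{k+1}-\tau_k\ge\max\{\ln(1/\alpha),\ \theta\Delta_k/4-\ln c_3\}\ge c_4(1+\Delta_k), \tag{3.18}$$

where $c_4\in(0,1]$ depends only on $\alpha$, $\theta$ and $c_3$.

Let $\bar\tau=\ln(1/\varepsilon)$, and consider the recurrent $k$ with $\tau_{k+1}<\bar\tau$. By (3.18), each of them satisfies $2^i\le1+\Delta_k<2^{i+1}$ for an integer $i$ with $0\le i\le\log_2(\bar\tau/c_4)$. For fixed $i$, the corresponding numbers $\tau_k$ lie in $|T|$ intervals of length $2^{i+2}$ and are at least $c_42^i$ apart. There are thus at most $|T|(1+4/c_4)$ of them.

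Consequently, the number of all iterations with $\varphi_{k+1}>\varepsilon\varphi_0$ is at most
$$2s+|T|(1+4/c_4)\big(1+\log_2(\bar\tau/c_4)\big).$$
Since $\ln\bar\tau\ge1$, this proves (b).

*Step 5: the Q-order.* We may assume that the run does not terminate. If $\omega_0$ is the least positive element of $\Omega$, then $h_i\eta_i\le\varphi_i/\omega_0$. So (3.15) and (3.14) give $E_k=O(\varphi_k)$.

For all large $k$, the selection $j_k$ is used infinitely often, and therefore $\Phi^{j_k}(u^*)=0$. This implies $\varphi_k\le K\|u^k-u^*\|$, and Lemma 3.1 gives $\varphi_{k+1}=O(\varphi_k^{1+\theta})$. Thus
$$\|u^{k+1}-u^*\|\le E_{k+1}=O(\varphi_{k+1})=O(\|u^k-u^*\|^{1+\theta}).\qquad\square$$

The majorization in Step 1, obtained from $\sigma_k\ge L\varphi_k$, is known for smooth problems [13]. Steps 2–4 replace the usual superlinear estimate for each iteration, which cannot hold with a uniform constant here (Example 5.1). Counting the passages through finitely many critical scales is in the spirit of [16].

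## 4. APPLICATION TO REFORMULATIONS OF COMPLEMENTARITY SYSTEMS

Let $\bar x$ solve (1.4), and put $\bar u=(\bar x,c(\bar x),d(\bar x),b(\bar x))$. Fix a ball around $\bar x$ and a number $L$ such that $F'$ is Lipschitz with constant $L$ on this ball.

A *$\delta$-perturbation* of $F$ is a mapping $\tilde F$ whose derivative is Lipschitz with constant $L$ on the same ball, and which satisfies
$$\|\tilde F(\bar x)-F(\bar x)\|\le\delta,\qquad\|\tilde F'(\bar x)-F'(\bar x)\|\le\delta.$$
The mappings $F-\xi$ with $\|\xi\|\le\delta$ are examples. When a perturbation is under discussion, $\Phi$, its selections and $\varphi_k$ refer to (1.5) with $\tilde F$ in place of $F$.

The selections $\Phi^J$ are indexed by the sets $J\subset\{1,\dots,r\}$. They replace $\min\{y_i,z_i\}$ by $y_i$ for $i\in J$, and by $z_i$ for $i\notin J$. Since $y,z\ge0$ on $P$, condition (A2) holds for any data.

System (1.4) reads $F(x)\in\mathcal C$, where
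$$\mathcal C=\{0\}\times\mathbb R^m_+\times\{(y,z)\ge0\mid\langle y,z\rangle=0\}.$$
It is *metrically regular* at $\bar x$ if
$$\operatorname{dist}\big(x,F^{-1}(\mathcal C+\xi)\big)=O\big(\operatorname{dist}(F(x)-\xi,\mathcal C)\big)\quad\text{as }(x,\xi)\to(\bar x,0).$$

Let $I_c$, $I_d$ and $I_0$ be the sets of indices $i$ with $c_i(\bar x)=0<d_i(\bar x)$, with $d_i(\bar x)=0<c_i(\bar x)$, and with $c_i(\bar x)=d_i(\bar x)=0$, respectively. The limiting normal cone $\mathcal N$ to $\mathcal C$ at $F(\bar x)$ is the closed cone of all $\lambda=(\lambda^a,\lambda^b,\lambda^c,\lambda^d)$ such that

- $\lambda^b\le0$ and $\langle\lambda^b,b(\bar x)\rangle=0$;
- $\lambda^d_i=0$ for $i\in I_c$, and $\lambda^c_i=0$ for $i\in I_d$;
- for $i\in I_0$, either $\lambda_i^c\lambda_i^d=0$, or both $\lambda_i^c<0$ and $\lambda_i^d<0$.

By the Mordukhovich criterion [14, Theorem 9.43 and Example 9.44], metric regularity is equivalent to

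$$\lambda\in\mathcal N,\quad F'(\bar x)^\top\lambda=0\quad\Longrightarrow\quad\lambda=0. \tag{4.19}$$

This is the "no nonzero abnormal multiplier" constraint qualification [17].

**Theorem 4.1:**
*In this setting, the following statements are equivalent.*

*(i) System (1.4) is metrically regular at $\bar x$.*

*(ii) There is $\delta>0$ with the following property. For all data $F-\xi$ with $\|\xi\|\le\delta$, and every $u\in P\cap B(\bar u,\delta)$ with $\Phi(u)\ne0$, the solution of (1.2) is nonzero for at least one active selection.*

*(iii) There are $M_0\ge0$ and $\alpha\in(0,1)$ with the following property. Let $\gamma\ge0$ and $M>0$, and let either $\theta\in(0,1)$, or $\theta=1$ and $M\ge M_0$. Then there exist $\delta>0$ and $C>0$ such that, for every $\delta$-perturbation, every run from any $u^0\in P\cap B(\bar u,\delta)$ converges with Q-order $1+\theta$ to a solution $u^*$ of the perturbed problem. Moreover,*
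$$\|u^*-u^0\|\le C\varphi_0^{1-\theta/2},\qquad\varphi_{k+1}\le\alpha\varphi_k\quad\forall\,k,$$
*and $\varphi_k\le\varepsilon\varphi_0$ whenever $\varepsilon\in(0,e^{-e}]$ and $k\ge C\ln\ln(1/\varepsilon)$.*

Whether $v=0$ solves (1.2) does not depend on the value of $\sigma(u)>0$. Thus (ii) is a condition on the system alone, and any stable convergence of the method implies it.

*Proof*
(iii) ⇒ (ii) is immediate, since a point violating (ii) generates a constant run.

(i) ⇒ (iii). By (4.19), there is $\nu>0$ such that $\|F'(\bar x)^\top\lambda\|\ge\nu\|\lambda\|$ on $\mathcal N$. Write
$$\rho=(\rho^a,\rho^b,\rho^c,\rho^d)=\tilde F(x)-(0,\mu,y,z).$$
Choose a ball $D$ around $\bar u$ and $\delta>0$ so small that, for all $\delta$-perturbations and all $u\in D$, the following hold:

- $\|\tilde F'(x)-F'(\bar x)\|\le\nu/2$;
- every component of $(y,z,\mu)$ that is positive at $\bar u$ exceeds $\|\rho\|$, and exceeds every component of $(y,z,\mu)$ that vanishes at $\bar u$.

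Then (A1) holds with $K=\|F'(\bar x)\|+\nu/2+2$. It remains to verify (A3).

Let $u\in P\cap D$, let $J$ be active at $u$, and put $e=u-\Pi_P(u-(\Phi^J)'(u)^\top\Phi(u))$. Direct computation gives

$$\begin{gathered}e_x=\tilde F'(x)^\top\rho,\qquad e_\mu=\min\{\mu,-\rho^b\},\\ e_{y_i}=y_i-\max\{\rho_i^c,0\},\qquad e_{z_i}=\min\{z_i,-\rho_i^d\}\quad(i\in J).\end{gathered} \tag{4.20}$$

For $i\notin J$, the roles of $(y,c)$ and $(z,d)$ are interchanged.

We construct $\lambda\in\mathcal N$ close to $\rho$. Set $\lambda^a=\rho^a$. Set $\lambda^b_i=0$ if $b_i(\bar x)>0$, and $\lambda_i^b=\min\{\rho_i^b,0\}$ otherwise. In both cases $|\lambda^b_i-\rho^b_i|\le|e_{\mu_i}|$.

Now let $i\in J$. Then $y_i\le z_i$, so $i\notin I_d$. There are two cases.

- If $z_i\ge-\rho_i^d$, set $(\lambda_i^c,\lambda_i^d)=(\rho_i^c,0)$. Its distance from $(\rho_i^c,\rho_i^d)$ is $|e_{z_i}|$.
- If $z_i<-\rho_i^d$, then $\rho_i^d<0$ and $e_{z_i}=z_i<\|\rho\|$, so $i\in I_0$. Set $(\lambda_i^c,\lambda_i^d)=(\min\{\rho_i^c,0\},\rho_i^d)$. The distance is $\max\{\rho_i^c,0\}=y_i-e_{y_i}\le e_{z_i}-e_{y_i}$.

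Treat $i\notin J$ symmetrically. Altogether, $\lambda\in\mathcal N$ and $\|\lambda-\rho\|\le2\|e\|$. Hence
$$\tfrac\nu2\|\lambda\|\le\|\tilde F'(x)^\top\lambda\|\le(1+2K)\|e\|.$$
By (4.20) we also have $\|\min\{y,z\}\|\le\|\rho\|+\|e\|$. Therefore $\|\Phi(u)\|\le2\|\rho\|+\|e\|$, and (A3) holds with $\kappa=5+4(1+2K)/\nu$.

Define $\alpha$ and $\Lambda$ by (3.9) with $\bar\sigma=1$, and let $M_0=\Lambda L$. As $\delta\to0$, the residual $\varphi_0$ tends to zero uniformly over the perturbations and starting points in (iii). For the stated $\theta$ and $M$, conditions (3.13) thus hold once $\delta$ is small. Theorem 3.1 now gives (iii).

(ii) ⇒ (i). Suppose that (4.19) is violated by some $\lambda\ne0$. For $t>0$, define $u_t=(\bar x,y,z,b(\bar x))$ as follows.

- If $\lambda_i^d=0$ and $i\notin I_d$, set $y_i=t\max\{\lambda_i^c,0\}$ and $z_i=d_i(\bar x)+y_i+t$.
- Otherwise, if $\lambda_i^c=0$, then $i\notin I_c$. Set $z_i=t\max\{\lambda_i^d,0\}$ and $y_i=c_i(\bar x)+z_i+t$.
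- In the remaining case, $i\in I_0$ and $\lambda_i^c,\lambda_i^d<0$. Set $y_i=z_i=0$.

Let $\xi_t=F(\bar x)-(0,b(\bar x),y,z)-t\lambda$. Then $u_t\in P$, and $u_t\to\bar u$, $\xi_t\to0$ as $t\to0$.

For the data $F-\xi_t$ we have $\rho=t\lambda\ne0$ at $u_t$, so $u_t$ is not a solution. However, (4.20) gives $e=0$ for every selection active at $u_t$. This means that $v=0$ solves (1.2), contradicting (ii). □

The numbers $\alpha$ and $M_0$ depend only on $\|F'(\bar x)\|$, $\nu$ and $L$. Our bound on $C$ involves the numbers of selections and of faces of $P$, and is exponential in $r$ and $m$.

More can be said when $n=l+r$, as is the case for nonlinear complementarity problems and Karush–Kuhn–Tucker systems.

**Theorem 4.2:**
*Let (1.4) be metrically regular at $\bar x$, and let $n=l+r$. Then, for any $\theta>0$, $M>0$ and $\gamma\ge0$, there exist $\delta>0$ and $C>0$ with the following property. For every $\delta$-perturbation, every run from any $u^0\in P\cap B(\bar u,\delta)$ converges to a solution of the perturbed problem, with decreasing residuals, and*
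$$\varphi_{k+1}\le C\varphi_k^{\min\{1+\theta,\,2\}}$$
*for all but at most $Cr\ln(r+1)$ iterations. The constant $C$ depends only on $\theta$, $M$, $\gamma$, $L$, $\|F'(\bar x)\|$, $\nu$, and the least singular value of the Jacobians $(\Phi^J)'(\bar u)$ of the unperturbed selections active at $\bar u$.*

*Proof*
Let $J$ be active at $\bar u$, with complement $J'$. Every $\lambda$ with $\lambda^b=0$, $\lambda^c_{J'}=0$ and $\lambda^d_J=0$ belongs to $\mathcal N$. By (4.19), the $n$ rows of $a'(\bar x)$, $c_J'(\bar x)$ and $d_{J'}'(\bar x)$ are linearly independent. It follows that $(\Phi^J)'(\bar u)$ is nonsingular.

Only these selections can be active on the ball $D$ of the preceding proof. After shrinking $D$ and $\delta$, we have $\|G_kv\|\ge\chi\|v\|$ for all $v$ whenever $u^k\in D$. Here $\chi$ is half of the least singular value in the statement.

By (3.11), $\|v^k\|\le2\varphi_k/\chi$. For small $\delta$, (3.10) and induction then show that the run stays in $D$ and that
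$$\varphi_{k+1}\le\alpha\varphi_k+2L\varphi_k^2/\chi^2\le\alpha'\varphi_k,\qquad\alpha'=(1+\alpha)/2.$$
Thus the run converges to a solution $u^*$, and $E_k\le2\varphi_k/(\chi(1-\alpha'))$.

Let $\tau=\min\{1+\theta,2\}$, and let $J_k$ be the selection of iteration $k$. We may assume $\varphi_0\le1$. By Lemma 3.1, there is $c_0\ge1$, depending only on the listed quantities, such that
$$E_k\le c_0\varphi_k,\qquad\varphi_{k+1}\le c_0\big(\|\Phi^{J_k}(u^*)\|+\varphi_k^\tau\big).$$

Put $\zeta_i=y_i^*+z_i^*$. The nonzero components of $\Phi^{J_k}(u^*)$ are the numbers $\zeta_i$ for which $J_k$ selects the positive member of the pair $(y_i^*,z_i^*)$. Since $J_k$ selects a smallest member of $(y_i^k,z_i^k)$, each such $\zeta_i$ is at most $2E_k$. Hence, if $\varphi_{k+1}>2c_0\varphi_k^\tau$, some index $i$ satisfies
$$\frac{\varphi_{k+1}}{2c_0\sqrt r}\le\zeta_i\le2c_0\varphi_k.$$

If the same $i$ serves two such iterations $k<k'$, then
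$$\varphi_{k+1}\le4c_0^2\sqrt r\,\varphi_{k'}\le4c_0^2\sqrt r\,(\alpha')^{k'-k-1}\varphi_{k+1}.$$
So each of the $r$ indices serves at most $2+\ln(4c_0^2\sqrt r)/\ln(1/\alpha')$ iterations. □

## 5. THE ROLE OF THE ASSUMPTIONS

All subproblems in this section are solved exactly. The first two examples use $l=m=0$, $r=1$, $n=2$, and

$$c(x)=x_2+g(x_1),\qquad d(x)=x_2-g(x_1). \tag{5.21}$$

The solution set is the graph $x_2=|g(x_1)|$. If $g(0)=0$, the system is metrically regular at $\bar x=0$. Indeed, $F'(0)^\top\lambda=0$ implies $\lambda^c+\lambda^d=0$, which for $\lambda\in\mathcal N$ forces $\lambda=0$.

**Example 5.1:**
Take $g(t)=t^2$. The only zero in $P$ of the selection that chooses $y$ is $\bar u=0$, while its residual at $(t,0,0,0)$ is $\sqrt2\,t^2$. So the piecewise error bound fails, and [11, Theorem 3.1] does not apply. Theorem 4.1 nevertheless gives quadratic convergence for $\theta=1$ and large $M$.

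Next take the perturbation $g\equiv\xi>0$ of $g\equiv0$, and start at $u^0=(0,0,0,\xi)$. The coordinate $x_1$ does not move. As $\xi\to0$, the remaining coordinates of $u^1/\xi$ tend to the minimizer of
$$y^2+(x_2+1-y)^2+(x_2-1-z)^2\quad\text{over }y,z\ge0,$$
which is $(1/3,2/3,0)$. Hence $\varphi_1/\varphi_0\to\sqrt{8/45}$, although $\varphi_0\to0$. No estimate $\varphi_{k+1}\le C\varphi_k^\tau$ with $\tau>1$ can therefore hold for all iterations and all small perturbations. In particular, the framework of [10] used in [11] cannot be applied uniformly.

**Example 5.2:**
Let $M>0$. Let either $\theta>1$ and $A>0$, or $\theta=1$ and $A\ge4M$. We construct $g$ with $g(0)=0$ for which the method has cycles of length two arbitrarily close to $\bar u=0$. The Lipschitz constant of $g'$ will be at most an absolute multiple of $A$.

For small $\sigma>0$, put
$$\varphi=(\sigma/M)^{1/\theta},\qquad\lambda=\sigma/A,\qquad\zeta=\lambda/(1+\sigma).$$
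In both cases $\lambda+\zeta\le\varphi/2$. So we may define $t>0$ by
$$2At^2=\varphi/\sqrt2-\lambda-\zeta\ge\varphi/5.$$
Prescribe
$$g(t)=\lambda+\zeta/2+2At^2\in[2At^2,\,7At^2],\qquad g'(t)=At.$$

Do this along a sequence $\sigma_i\to0$ whose points $t_i$ satisfy $t_{i+1}\le t_i/2$. On $[t_{i+1},t_i]$, let $g$ be the cubic Hermite interpolant of the prescribed values. These values are $O(At_i^2)$, the slopes are $O(At_i)$, and the interval has length at least $t_i/2$. Hence $|g''|=O(A)$, with an absolute constant. Extend $g$ affinely beyond $t_1$, put $g(0)=0$, and make $g$ odd.

Fix $i$ and drop the subscript. At $u=(t,\zeta/2,0,\zeta)$ the only active selection chooses $y$, and
$$\|\Phi(u)\|=\sqrt2\,(g(t)+\zeta/2)=\varphi.$$
Thus $\sigma(u)=\sigma$. For $v=(-2t,0,\zeta,-\zeta)$, the linearized residual in (1.2) is $(\zeta,\lambda,-\lambda)$. The gradient of the objective at $v$ is
$$\big(2\lambda At-2\sigma t,\ 0,\ (1+\sigma)\zeta-\lambda,\ \lambda-\sigma\zeta\big)=(0,0,0,\zeta).$$
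The last coordinate of $u+v=(-t,\zeta/2,\zeta,0)$ is zero, so $v$ solves (1.2).

Since $g$ is odd, the method commutes with the symmetry $(x_1,x_2,y,z)\mapsto(-x_1,x_2,z,y)$. The next step therefore returns to $u$.

Consequently, Theorem 4.1(iii) cannot be extended to any $\theta>1$, even for unperturbed systems. For $\theta=1$, a lower bound on $M$ proportional to $L$ is unavoidable. This contrasts with the range $\theta\in(0,2]$ available under the piecewise error bound. The function $g$ is only of class $C^{1,1}$, and we do not know whether analytic data allow a wider range.

**Example 5.3:**
Here we remove the constraints $y\ge0$, $z\ge0$ from (1.5). We use the cycling example of Ben Gharbia and Gilbert [4] for the Newton-min method:
$$c(x)=x,\qquad d(x)=Qx+\xi(1,1,1)^\top,\qquad Q=\begin{pmatrix}1&0&2\\2&1&0\\0&2&1\end{pmatrix}.$$

For $\xi=0$, the system is metrically regular at $0$. Indeed, if $\lambda\in\mathcal N$ and $\lambda^c+Q^\top\lambda^d=0$, then $\lambda_i^d(Q^\top\lambda^d)_i\le0$ for all $i$. All principal minors of $Q$ are positive, and such a matrix reverses the sign of no nonzero vector [5, Theorem 3.3.4]. So $\lambda=0$.

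For $\xi>0$, let $u^{(i)}$, $i=1,2,3$, be the point with $x=y=-\xi e_i$ and $z=d(x)$, where $e_i$ is the $i$-th coordinate vector. At $u^{(1)}$ we have $y=\xi(-1,0,0)$ and $z=\xi(0,-1,1)$. The only active selection on $B(u^{(1)},\xi/4)$ thus chooses $(y_1,z_2,y_3)$. It is affine, its matrix $G$ is nonsingular and independent of $\xi$, and its zero is $u^{(2)}$. The unconstrained LM step from any $u$ in this ball gives
$$u+v-u^{(2)}=\sigma(u)\big(G^\top G+\sigma(u)I\big)^{-1}(u-u^{(2)})=O(\xi^{1+\theta}).$$

The same holds cyclically. For any $\theta,M>0$ and all small $\xi$, the iterates visit the three balls $B(u^{(i)},\xi/4)$ in turn forever. None of these balls contains a solution.

With the constraints in place, this cannot happen. Let $c(x)=x$ and $d(x)=Qx+\xi$, where $Q$ is any P-matrix and $\xi$ is any vector. The verification of (A3) in Theorem 4.1, made at the zero solution for $\xi=0$, then needs no localization: all indices belong to $I_0$ and $\tilde F'=F'$. Theorem 3.1 applies with $D=\mathbb R^p$, $L=0$ and $\bar\sigma=\max\{1,\sigma_0\}$. So for $\theta\in(0,1]$ the exact constrained method converges with Q-order $1+\theta$ from every $u^0\in P$, without a linesearch. For the Newton-min method, the P-matrix property only excludes cycles of length two [2].
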